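\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{exn}{Example}

\def\proof{\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .3cm}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\P{\mathbf{P}}
\def\u{\mathbf{u}}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\L{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Finite-Dimensional Mean-Field Formulations for Multi-period Portfolio Selection: A Classification for Smooth Concave Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

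\begin{abstract}
The mean-field formulation restores dynamic programming for the multi-period mean-variance problem because the optimal value depends on the distribution of wealth through only two expectations. We determine which other objectives can be treated with finitely many expectations. We consider unconstrained trading with independent bounded returns, and concave objectives $F(\E\phi(x_T))$ with continuously differentiable $F$ and $\phi$ and strictly concave local utilities. Suppose that there are at least two periods and that a fixed number of expectations, which may be chosen anew for each market, always suffices. We prove that the objective is then either an increasing transform of an expected utility, or has local utilities that are all power losses with a common exponent. The converse holds in every market in which optimal strategies exist. Within this class, the only nonlinear risk measures that can be treated for all mean-risk trade-offs are functions of the mean and the variance. For analytic functions of finitely many moments outside the two families, we show that no finite formulation exists in almost every well-posed market with one risky asset. This applies to concave mean-variance-skewness-kurtosis objectives.
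\end{abstract}

\section{Introduction}

In a control problem of mean-field type, the objective is a nonlinear function of expected values of the state. The principle of optimality then fails for the original state. It can be recovered by taking the whole distribution of the state as a new state (see Pham and Wei \cite{PhamWei}), but the resulting recursion is infinite-dimensional. It becomes a practical solution scheme when finitely many expectations carry all the information needed. This paper determines when that happens in multi-period portfolio selection.

The basic example is the dynamic version of the model of Markowitz \cite{Markowitz},
\begin{align*}
(MV)\quad \max &~~\E(x_T)-\omega\Var(x_T),\\
\mbox{s.t.} &~~x_{t+1}=s_tx_t+\P_t\cdot\u_t,\quad t=0,1,\cdots,T-1,
\end{align*}
where $x_t$ is the wealth, $s_t$ the riskless return, $\P_t$ the vector of excess returns and $\u_t$ the portfolio. Li and Ng \cite{LiNg} solved $(MV)$ by embedding it in a family of problems with quadratic utility, and Zhou and Li \cite{ZhouLi} did so in continuous time. Cui, Li and Li \cite{CLL} then found a direct approach. They ran dynamic programming on the pair $(\E(x_t),x_t-\E(x_t))$ and obtained a benefit-to-go function of the form
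\begin{align}\label{eq:CLL}
J_t=-p_t\big(x_t-\E(x_t)\big)^2+q_t\E(x_t)+\mbox{constant}.
\end{align}
Its expectation depends only on the first two moments of $x_t$. The same recursion handles the intertemporal restrictions of Costa and Nabholz \cite{CostaNabholz}. General linear-quadratic problems of mean-field type were solved by Yong \cite{Yong} and Elliott et al.\ \cite{ELN}.

Cui, Li and Li presented their formulation as a way of attacking nonseparability itself. It is therefore natural to consider
\begin{align*}
(MF)\quad \max &~~\Phi(x_T)=F\big(\E\phi_1(x_T),\cdots,\E\phi_d(x_T)\big),\\
\mbox{s.t.} &~~x_{t+1}=s_tx_t+\P_t\cdot\u_t,\quad t=0,1,\cdots,T-1,
\end{align*}
and to ask: For which objectives $\Phi$ does the optimal value at each date depend on the distribution of wealth only through \textit{finitely many} expectations? One can often check that a particular guess fails, for example that four moments do not suffice for a kurtosis penalty. The difficulty is to exclude every other choice of statistics, including choices tailored to the market.

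The existing work on such reductions is of two kinds. The first gives sufficient conditions. Balata et al.\ \cite{Balata} reduce a polynomial class of McKean-Vlasov control problems, with coefficients linear in the state, to finite dimension. Lasry et al.\ \cite{LLS} give algebraic conditions under which a deterministic mean field game closes on finitely many expectations, with quadratic and power-type examples. The second kind gives characterizations for different recursions. Rowland et al.\ \cite{Rowland} determine the finite sets of expectations of the return that are closed under policy evaluation, which is a linear operation. Marthe et al.\ \cite{Marthe} determine the continuous criteria that can be optimized in all Markov decision processes without enlarging the state. Higher-moment objectives have also been studied through equilibrium strategies (see Wang et al.\ \cite{Wang}), which is a different solution concept. We know of no earlier necessary condition for the question above.

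In this paper we answer the question for concave objectives with $C^1$ data whose local utilities, in the sense of Machina \cite{Machina}, are strictly concave. Trading is unconstrained, and returns are bounded and independent over time. Theorem \ref{thm:main} shows that if $T\ge2$ and the same number of expectations suffices in every market, then $\Phi$ is a transformed expected utility or all its local utilities are power losses
\[
c-a(\gamma-x)_+^p-b(x-\gamma)_+^p
\]
with one exponent $p$. Both families do have finite formulations whenever optimal strategies exist. In Section \ref{sec:MV} we show that the second family shrinks to functions of the mean and the variance if the mean-risk trade-off is allowed to vary, or if $T\geq3$ and random cash flows are allowed. In this sense the framework of \cite{CLL} cannot be extended to any other nonlinear risk measure in our class. Theorem \ref{thm:generic} treats analytic functions of finitely many moments. Outside the two families it rules out, in almost every well-posed market with one risky asset, any benefit-to-go function of the current wealth and finitely many expectations.

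Several ingredients are classical. The link between $\Phi$ and its local utilities underlies the embedding scheme of \cite{LiNg}. The invariance of power utilities under dynamic programming goes back to Mossin \cite{Mossin}, and expansions of portfolio problems in the moments of returns go back to Samuelson \cite{Samuelson}. The conclusion is in the spirit of the separation theorem of Cass and Stiglitz \cite{CassStiglitz} and the rank theorem of Gorman \cite{Gorman}. The main new step is a proof that indirect utility functions are linearly independent. We substitute into their expansions a moment sequence that belongs to no distribution. This turns them into algebraic functions of the risk premium, which can be told apart by their branch points.

\section{Mean-Field Formulations for Nonseparable Portfolio Selection}

A \textit{market} consists of deterministic riskless returns $s_t>0$ and independent bounded excess return vectors $\P_0,\cdots,\P_{T-1}$. We assume that $\P_t\cdot\u$ takes both signs with positive probability for every $\u\neq\mathbf{0}$, so that there is neither arbitrage nor a redundant asset. Replacing $x_t$ by $x_t\prod_{j=t}^{T-1}s_j$ and rescaling $\u_t$ leaves $x_T$ unchanged. We may thus take $s_t=1$:
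\begin{align}\label{eq:wealth}
x_{t+1}=x_t+\P_t\cdot\u_t .
\end{align}

An investor who starts at date $t$ has a bounded wealth $x_t$ with law $\mu$. This wealth is measurable with respect to an information set that is independent of $\P_t,\cdots,\P_{T-1}$. Strategies are bounded and adapted to this information and to the returns observed since. We denote by $V_t(\mu)$ the supremum of $\Phi(x_T)$ over all such information sets and strategies. The market is \textit{well posed} for $\Phi$ if the supremum is attained for every $t$ and every compactly supported $\mu$.

Let $\phi=(\phi_1,\cdots,\phi_d)$. The set of possible values of $\E\phi(X)$ for bounded $X$ is $M=\conv\phi(\R)$. We write $\Omega=\inte M$.

\begin{assumption}\label{ass}
\sl
$\Phi(X)=F(\E\phi(X))$, where $\phi$ is $C^1$, the functions $1,\phi_1,\cdots,\phi_d$ are linearly independent, and $F$ is $C^1$ on an open set containing $M$. The functional $\Phi$ is concave on bounded random variables. For every $y\in M$, the local utility
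\[
U_y(x)=\nabla F(y)\cdot\phi(x)
\]
is strictly concave on $\R$.
\end{assumption}

The set $\Omega$ is then nonempty, convex and dense in $M$. For $(MV)$ we have $\phi=(x,x^2)$ and $U_y(x)=(1+2\omega y_1)x-\omega x^2$.

We say that $\Phi$ has a \textit{mean-field formulation of order $N$} in a given market if, for every $t$, there are a locally bounded Borel map $\psi_t:\R\to\R^N$ and a function $G_t$ such that
\begin{align}\label{eq:def}
V_t(\mu)=G_t\Big(\int\psi_t\,d\mu\Big)\quad\mbox{for all compactly supported }\mu .
\end{align}
Both $\psi_t$ and $G_t$ may depend on the market, and no regularity is required of $G_t$. By (\ref{eq:CLL}), $(MV)$ has order two in every market. At $t=T$, (\ref{eq:def}) says that $\Phi$ is itself a function of finitely many expectations. This is why we start from objectives of that form.

A \textit{power loss} with exponent $p>1$ and centre $\gamma\in\R$ is a function
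\begin{align}\label{eq:power}
c-a(\gamma-x)_+^p-b(x-\gamma)_+^p,\qquad a,b>0,\quad c\in\R .
\end{align}
Two families of objectives will appear.

\medskip
\noindent\textit{Type (E).} All $U_y$, $y\in M$, are positive multiples of one function $U$.

\smallskip
\noindent\textit{Type (P).} All $U_y$, $y\in M$, are power losses with one exponent $p$. The parameters $a,b,c,\gamma$ may depend on $y$.

\begin{lemma}\label{lem:types}
\sl
Let Assumption \ref{ass} hold.

(a) If the condition defining a type holds for $y\in\Omega$, then it holds for $y\in M$.

(b) In type (E), $\Phi(X)=H(\E U(X))$ with $H$ strictly increasing.

(c) In type (P), there is a finite set $\Gamma$ such that every $U_y$ either has its centre in $\Gamma$, or equals $c-a(x-\gamma)^p$ with $p$ an even integer.
\end{lemma}

\proof (a) This is clear for type (E). Suppose that power losses $U_n$ with exponent $p$ converge to a strictly concave function. If their centres were unbounded, then $U_n'(1)/U_n'(0)\to1$ along a subsequence, contrary to strict concavity of the limit. Hence the parameters converge along a subsequence, and strict concavity keeps $a$ and $b$ positive.

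(b) We have $\nabla F(y)=c_y\lambda$ with $c_y>0$. Integration along a segment shows that $F(\tilde y)-F(y)$ has the sign of $\lambda\cdot(\tilde y-y)$.

(c) For $a,b>0$ and $p,q>1$, the function $a(\gamma-x)_+^p+b(x-\gamma)_+^q$ is $C^\infty$ away from $\gamma$. It is $C^\infty$ at $\gamma$ exactly when $p=q$ is an even integer and $a=b$. Functions of this form that are not $C^\infty$ and have distinct centres are linearly independent. Since all $U_y$ lie in a space of dimension $d$, at most $d$ such centres occur.
\endproof

\section{Objectives with a Mean-Field Formulation in Every Market}\label{sec:main}

Let $\U$ be the set of strictly concave $C^1$ functions on $\R$, with locally uniform convergence. Convergence in $\U$ implies convergence of the derivatives. A \textit{return} is a bounded scalar random variable that takes both signs. It is \textit{centred} if its mean is zero. Convergence of returns means convergence in law with a common bound.

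For $U\in\U$ and a return $P$, put
\[
\T_PU(x)=\sup_{u\in\R}\E U(x+uP).
\]
We call $(U,P)$ \textit{regular} if $U'(1)\E P_+<U'(-1)\E P_-$ and $U'(1)\E P_-<U'(-1)\E P_+$. This is an open condition, and it holds whenever $P$ is centred.

\begin{lemma}\label{lem:one}
\sl
Let $(U,P)$ be regular and let $W=\T_PU$.

(a) The supremum is attained at a unique point $u(x)$. This point is jointly continuous in $(U,P,x)$ and has the sign of $U'(x)\E P$.

(b) $W\in\U$, and $W'(x)$ has the sign of $U'(x)$. If $U'(\gamma)=0$, then $W(\gamma)=U(\gamma)$.

(c) If $P$ has a $C^\infty$ density and $\E P\ne0$, then $W$ is $C^\infty$ with $W''<0$ on $\{U'\neq0\}$. Its derivatives there are jointly continuous in $(U,x)$.
\end{lemma}

\proof The function $g(x,u)=\E U(x+uP)$ is strictly concave on $\R^2$.

(a) As $u\to\infty$, $g_u$ tends to $U'(\infty)\E P_+-U'(-\infty)\E P_-<0$. Similarly, $g_u$ is eventually positive as $u\to-\infty$. So a unique maximizer exists. If concave functions converge pointwise to a function with a unique maximizer, their maximizers converge, and this gives continuity. Finally, $g_u(x,0)=U'(x)\E P$.

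(b) $W$ is strictly concave. It is differentiable because $g(\cdot,u(x))$ touches it from below at $x$. If $U'(\gamma)=0$, then $W\le U(\gamma)=W(\gamma)$. If $U'$ has no zero, then $W$ is monotone in the same direction as $U$.

(c) Let $\rho$ be the density. For $u\neq0$,
\[
g(x,u)=\int U(\xi)\,\rho\Big(\frac{\xi-x}{u}\Big)\frac{d\xi}{|u|}
\]
is $C^\infty$, and its derivatives are continuous in $(U,x,u)$. By mollifying $U$, we see that its Hessian is
\[
\int\begin{bmatrix}1&z\\ z&z^2\end{bmatrix}\frac{\rho(z)}{|u|}\,U''(d\xi),\qquad z=\frac{\xi-x}{u}.
\]
This matrix is negative definite, since the measure $-U''$ charges every open interval. On $\{U'\ne0\}$ we have $u(x)\neq0$. The implicit function theorem now gives the claim, with $W''=g_{xx}-g_{xu}^2/g_{uu}<0$.
\endproof

We write $K_P^Uf(x)=\E f(x+u(x)P)$ for the transition operator of the optimal policy. Thus $\T_PU=K_P^UU$, and $K_P^U$ is the identity if $P$ is centred.

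\begin{lemma}\label{lem:span}
\sl
Let Assumption \ref{ass} hold, and fix a market and a date $t$.

(a) An attainable terminal wealth $X$ with $y=\E\phi(X)$ maximizes $\Phi$ if and only if it maximizes $\E U_y(\cdot)$.

(b) Let $y\in\Omega$. Suppose that the problem of maximizing $\E U_y(x_T)$ has an optimal continuous feedback policy, with transition operator $K$ from $t$ to $T$. Suppose also that $y$ is {\em reachable}, by which we mean
\[
y\in\inte\conv\,(K\phi)(\R).
\]
If (\ref{eq:def}) holds at date $t$, then $KU_y\in\spn(1,\psi_t)$.
\end{lemma}

\proof (a) The attainable terminal wealths form an affine space. Both functionals are concave on it, and both have the directional derivative $\E[U_y'(X)Y]$ at $X$ in the direction $Y$.

(b) Choose a finite set $S_0$ with $y\in\inte\conv(K\phi)(S_0)$. On any finite set $S\supset S_0$ there is a law $\mu$ that charges every point and satisfies $\int K\phi\,d\mu=y$. By (a), $V_t(\mu)=F(y)$. Let $\eta$ be a signed measure on $S$ that annihilates $1$ and $\psi_t$. For small $|\theta|$, applying the same policy to $\mu+\theta\eta$ gives
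\begin{align}\label{eq:touch}
F\Big(y+\theta\int K\phi\,d\eta\Big)\le V_t(\mu+\theta\eta).
\end{align}
The right side equals $F(y)$ by (\ref{eq:def}). Differentiating at $\theta=0$ yields $\int KU_y\,d\eta=0$. So $KU_y$ agrees with an element of $\spn(1,\psi_t)$ on every finite set. Since this span is finite-dimensional, $KU_y$ belongs to it.
\endproof

A mean-field formulation therefore forces many indirect utility functions into one space of dimension at most $N+1$. The next three lemmas show how restrictive this is. Fix an integer $r\geq2$. For real $\kappa\neq0$, let $w_\kappa$ be the power series in $\eps$ without constant term that solves
\begin{align}\label{eq:w}
w=\eps+\kappa w^r .
\end{align}

\begin{lemma}\label{lem:alg}
\sl
If $\kappa_1,\cdots,\kappa_n$ are distinct and nonzero, then each $w_{\kappa_i}$ has degree $r$ over the field generated by $\C(\eps)$ and the other $w_{\kappa_j}$.
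\end{lemma}

\proof The critical values of the polynomial $w-\kappa_iw^r$ form the set
\[
D_i=\big\{\eps\in\C:\ \eps^{r-1}=(1-1/r)^{r-1}/(r\kappa_i)\big\}.
\]
These sets are disjoint and do not contain $0$. Over $\C\setminus D_i$ the polynomial defines a connected covering with $r$ sheets, so its monodromy is transitive. Join $0$ to the points of $\bigcup_jD_j$ by non-crossing paths, and form the corresponding simple loops. The loops around the points of $D_i$ generate the monodromy of the $i$-th covering and act trivially on the others.

Hence the tuple of germs $(w_{\kappa_1},\cdots,w_{\kappa_n})$ has $r^n$ distinct analytic continuations. Each gives an embedding of $\C(\eps,w_{\kappa_1},\cdots,w_{\kappa_n})$ over $\C(\eps)$, so this field has degree at least $r^n$. Each adjunction has degree at most $r$, and the claim follows.
\endproof

Let $W\in\U$ be $C^\infty$ near $x$, with $W'(x)\neq0$ and $W''(x)<0$. Define the risk tolerance $R$ and the ratios $\kappa^{(r)}$ by
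\[
R=-\frac{W'}{W''},\qquad \kappa^{(r)}=\frac{R^r\,W^{(r+1)}}{W'}.
\]
Differentiating $W''=-W'/R$ gives
\begin{align}\label{eq:kappa}
\kappa^{(2)}=1+R',\qquad \kappa^{(3)}=RR''-(1+R')(1+2R').
\end{align}
Suppose that $\kappa=\kappa^{(r)}(x)\ne0$. For $f$ that is $C^\infty$ near $x$, put $\alpha_j=R(x)^jf^{(j)}(x)$ and $\bar\alpha=\alpha_{r+1}/((r+1)\kappa)$, and define the series
\begin{align}\label{eq:Kstar}
K_*^Wf(x)=f(x)+(\alpha_1-\bar\alpha)\,\eps\,w_\kappa+\Big(\frac{\alpha_2}{2}+\bar\alpha\Big)w_\kappa^2 .
\end{align}

\begin{lemma}\label{lem:formal}
\sl
Fix $r\ge2$. Let $W_i$, $f_i$ and $x_j$, $1\le i,j\le n$, be such that all the series $K_*^{W_i}f_i(x_j)$ are defined. Suppose that $\det[K_*^{W_i}f_i(x_j)]\neq0$. Then there is a centred return $Z$ with infinite support such that
\[
\det\big[K_{\eps+Z}^{W_i}f_i(x_j)\big]\neq0\quad\mbox{for all sufficiently small }\eps\ne0 .
\]
\end{lemma}

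\proof Let $Z$ be a centred return, and put $P=\eps+Z$, $z_l=\E Z^l$ and $m_l=\E P^l$. Consider one entry and drop its indices. The optimal $u$ solves $\E[PW'(x+uP)]=0$. By the implicit function theorem it is a $C^\infty$ function of $\eps$ near $0$, and it vanishes at $0$. The Taylor series in $\eps$ satisfy the formal identities
\begin{align}\label{eq:formal}
\sum_{l\ge0}\frac{m_{l+1}}{l!}W^{(l+1)}(x)u^l=0,\qquad
K_P^Wf(x)=\sum_{l\ge0}\frac{m_l}{l!}f^{(l)}(x)u^l .
\end{align}
Solving recursively, we find that the Taylor coefficients are given by elements of the ring $\mathcal{A}=\R[z_2,z_2^{-1},z_3,z_4,\cdots]$, and that (\ref{eq:formal}) holds in $\mathcal{A}[[\eps]]$ with the $z_l$ as indeterminates.

Set $m_0^*=m_2^*=1$, $m_1^*=\eps$, $m_{r+1}^*=r!$, and $m_l^*=0$ for all other $l$. Consider the substitution
\[
z_l\mapsto\sum_{k=0}^l\binom lk(-\eps)^{l-k}m_k^* .
\]
It is consistent with $z_0=1$ and $z_1=0$, and it sends $z_2$ to the invertible series $1-\eps^2$. It therefore defines a ring homomorphism $\mathcal{A}[[\eps]]\to\R[[\eps]]$, continuous in the $\eps$-adic topology, which sends $m_l$ to $m_l^*$.

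The image of $u$ solves $\eps W'+W''u+W^{(r+1)}u^r=0$, so it equals $Rw_\kappa$. The image of $K_P^Wf(x)$ is then
\[
f(x)+\alpha_1\eps w_\kappa+\frac{\alpha_2}{2}w_\kappa^2+\frac{\alpha_{r+1}}{r+1}w_\kappa^{r+1}.
\]
This is (\ref{eq:Kstar}), because $w_\kappa^{r+1}=(w_\kappa^2-\eps w_\kappa)/\kappa$.

The Taylor series of the determinant thus has a nonzero image, so one of its coefficients is a nonzero element of $\mathcal{A}$. For each $l$, the vectors $(z_2,\cdots,z_l)$ of centred returns with infinite support fill a set with nonempty interior, as one sees by perturbing the uniform density on $[-1,1]$ by polynomials. Hence that coefficient is nonzero for some such $Z$.
\endproof

We call a family in $\U$ \textit{thin} if there is an integer $n$ with the following property. For every finite subfamily and every centred return $Z$, the functions $\T_{\eps+Z}W$, with $W$ in the subfamily, span a space of dimension at most $n$ for all sufficiently small $|\eps|$. Taking $\eps=0$ shows that a thin family spans a finite-dimensional space.

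\begin{lemma}\label{lem:jets}
\sl
Fix a thin family and a point $\bar x$. Consider the members that are $C^\infty$ near $\bar x$ and satisfy $W'(\bar x)\ne0$, $W''(\bar x)<0$ and $R''(\bar x)\neq0$. These members give only finitely many triples $(R(\bar x),R'(\bar x),R''(\bar x))$.
\end{lemma}

\proof Suppose that $n(n+1)+1$ of them have distinct triples. On a small interval their triples are distinct at each point and no $R''$ vanishes. After passing to a subinterval, any two of the functions $R'$ are either identical or nowhere equal. There are then two possibilities.

The first is that $n+1$ members have pairwise nowhere equal $R'$. By (\ref{eq:kappa}), their functions $\kappa^{(2)}$ are pairwise nowhere equal and strictly monotone.

The second is that $n+2$ members share the same $R'$. Their functions $R$ then differ by nonzero constants, so their functions $\kappa^{(3)}$ differ by nonzero constant multiples of $R''$. On a subinterval, each $\kappa^{(3)}$ is constant or strictly monotone. If two of them were constant, then $R''$ would be constant, and (\ref{eq:kappa}) would give $0=(\kappa^{(3)})'=-3R''(1+R')$. This forces $R'\equiv-1$ and contradicts $R''\ne0$.

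In both cases we obtain $r\in\{2,3\}$ and members $W_1,\cdots,W_{n+1}$ whose functions $\kappa^{(r)}$ are strictly monotone and pairwise nowhere equal. On a further subinterval their ranges are disjoint and omit $0$. Choose distinct points $x_1,\cdots,x_{n+1}$ there. The $(n+1)^2$ numbers $\kappa_i^{(r)}(x_j)$ are then distinct. By (\ref{eq:Kstar}),
\[
K_*^WW=W+\frac{RW'}{r+1}\Big(r\eps w_\kappa-\frac{r-1}{2}w_\kappa^2\Big).
\]
For $r=3$ this is a polynomial of degree two in $w_\kappa$. For $r=2$, (\ref{eq:w}) reduces it to a polynomial of degree one, with leading coefficient $RW'(2\eps/3-1/(6\kappa))\neq0$.

By Lemma \ref{lem:alg}, no entry of the matrix $[K_*^{W_i}W_i(x_j)]$ lies in the field generated by the other entries. Expanding each leading principal minor in its last diagonal entry shows, by induction, that all these minors are nonzero. Lemma \ref{lem:formal} now contradicts thinness.
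\endproof

We can now prove the main result.

\begin{theorem}\label{thm:main}
\sl
Let Assumption \ref{ass} hold and let $T\ge2$.

(a) Suppose that, for some $N$, $\Phi$ has a mean-field formulation of order $N$ in every market with one risky asset. Then $\Phi$ is of type (E) or of type (P).

(b) Conversely, let $\Phi$ be of type (E) or (P). Then it has a mean-field formulation in every well-posed market, with any number of assets. One can take $N=1$ in type (E) and $N\le p+2|\Gamma|$ in type (P).
\end{theorem}

\proof We prove (a) in four steps, and then (b).

Fix a nonempty compact convex set $C\subset\Omega$ and a finite set $S_0$ with $C\subset\inte\conv\phi(S_0)$. Call a return $Q$ \textit{mild} if, for all $y\in C$, the pair $(U_y,Q)$ is regular and
\[
y\in\inte\conv\,(K_Q^{U_y}\phi)(S_0).
\]
Centred returns are mild. Mildness is an open condition, by Lemma \ref{lem:one}(a) and the compactness of $C$. Call $Q$ \textit{smooth} if it has a $C^\infty$ density and a nonzero mean. Every mild return is a limit of smooth mild returns.

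For mild $Q$, put $W_y=\T_QU_y$. Consider a market whose last two returns have the laws of $\eps+Z$ and $Q$, where $Z$ is centred. For fixed $y$, as $\eps\to0$,
\[
K_{\eps+Z}^{W_y}K_Q^{U_y}\phi\to K_Q^{U_y}\phi\quad\mbox{on }S_0 .
\]
So any finitely many points of $C$ are reachable from date $T-2$ when $|\eps|$ is small. Lemma \ref{lem:span} places the corresponding functions $\T_{\eps+Z}W_y$ in $\spn(1,\psi_{T-2})$. Hence \textit{the family $(W_y)_{y\in C}$ is thin for every mild $Q$}.

Let $\gamma_y=\sup\{x:U_y'(x)>0\}\in[-\infty,\infty]$. This is continuous in $y$. By Lemma \ref{lem:one}(b), $W_y'$ is positive exactly on $(-\infty,\gamma_y)$.

\medskip
\textit{Step 1: a dichotomy.} Let $Q$ be smooth and mild. We claim that at least one of the following holds.
\begin{itemize}
\item[(I)] The functions $(W_y')_+$, $y\in C$, are positive multiples of one another.
\item[(II)] For each $y\in C$ with $\gamma_y=\infty$, $W_y'(x)=c\,e^{-\beta x}$. For each $y\in C$ with finite $\gamma_y$, $(W_y'(x))_+=c\,(\gamma_y-x)_+^{p-1}$. Here $c,\beta>0$ and $p>1$ may depend on $y$.
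\end{itemize}
Let $R_y$ be the risk tolerance of $W_y$ on $(-\infty,\gamma_y)$, where it is positive. Suppose first that every $R_y$ is affine. If $\gamma_y=\infty$, positivity makes $R_y$ constant. If $\gamma_y$ is finite, then $W_y'(\gamma_y)=0$ forces $R_y(x)\to0$ as $x\uparrow\gamma_y$. Integrating $W_y''/W_y'=-1/R_y$ gives (II).

Suppose next that $R_{\bar y}''(\bar x)\ne0$ for some $\bar y$ and some $\bar x<\gamma_{\bar y}$. Take a compact convex neighbourhood $C'$ of $\bar y$ in $C$ on which $\gamma_y>\bar x$ and $R_y''(\bar x)\neq0$. Let $\gamma^*=\min_{C'}\gamma_y$. For each $x<\gamma^*$, the continuous map $y\mapsto R_y''(x)$ takes finitely many values by Lemma \ref{lem:jets}, so it is constant on $C'$. For the same reason $R_y(\bar x)$ and $R_y'(\bar x)$ are constant on $C'$.

Thus $R_y=R_{\bar y}$ on $(-\infty,\gamma^*)$, and the $W_y'$, $y\in C'$, are proportional there. If $\gamma^*$ is finite, one of them vanishes at $\gamma^*$, and hence all do. It follows that $(W_y')_+$ is a positive multiple of $(W_{\bar y}')_+$ for all $y\in C'$. The same argument applies at every $y$ with this property, so the set of such $y$ is open in $C$. It is also closed, since strict concavity prevents the multiple from tending to zero. Hence it is all of $C$, and (I) holds.

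The same dichotomy holds for the negative parts $(W_y')_-$, with left and right interchanged. This is also true of the next step.

\medskip
\textit{Step 2: the exponents are constant.} Consider any continuous family $(W_y)_{y\in C}$ in $\U$ that spans a finite-dimensional space and satisfies (II). Functions with different growth rates at $-\infty$ are linearly independent. So only finitely many values of $\beta$ and $p$ occur.

For each $\beta$, the set of $y$ for which $W_y'$ is a multiple of $e^{-\beta x}$ is closed. The set $\{y:\gamma_y<\infty\}$ is closed as well, because it is the set on which $W_y'$ belongs to the linear subspace of functions with at most polynomial growth at $-\infty$. (If $\gamma_y=-\infty$, then $W_y'$ is bounded near $-\infty$.) These finitely many closed sets partition the connected set $C$. So either $\gamma_y\equiv\infty$ with a common $\beta$, or $\gamma_y<\infty$ for all $y$. If $\gamma_y$ is finite for all $y$, then $p$ is continuous in $y$ and hence constant. In particular, (II) implies (I) when $\gamma_y$ is constant.

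\medskip
\textit{Step 3: a moving centre.} Suppose that $\gamma_y$ is not constant on $C$. Then (I) fails, so (II) holds on both sides for every smooth mild $Q$. Let $Q$ tend to a centred return. Then $W_y'\to U_y'$ while $\gamma_y$ stays fixed, so $(U_y)_{y\in C}$ satisfies (II) on both sides. By Step 2, every $\gamma_y$ is finite and
\[
U_y(x)=c_y-a_y(\gamma_y-x)_+^p-b_y(x-\gamma_y)_+^q,
\]
with $p$ and $q$ independent of $y$. Infinitely many centres occur. By the argument of Lemma \ref{lem:types}(c), some $U_y$ is $C^\infty$, and so $p=q$. Thus all $U_y$, $y\in C$, are power losses with one exponent.

\medskip
\textit{Step 4: a fixed centre.} Suppose that $\gamma_y\equiv\gamma$ on $C$. By Steps 1 and 2, (I) holds on both sides for smooth mild $Q$. By taking limits it holds for all mild $Q$, and in particular for the $U_y$ themselves. If $\gamma$ is infinite, the $U_y'$ are positive multiples of one another.

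Now let $\gamma$ be finite, and suppose that the $U_y'$ are not all proportional. Translate $\gamma$ to $0$. After adding constants and rescaling, two of the local utilities become functions $U^0$ and $U^1$ that vanish at $0$, are negative elsewhere, and satisfy
\[
U^1=U^0\ \mbox{ on }(-\infty,0],\qquad U^1=\lambda U^0\ \mbox{ on }[0,\infty),\qquad\lambda\ne1 .
\]
By (I) and Lemma \ref{lem:one}(b),
\begin{align}\label{eq:ratio}
\T_QU^1/\T_QU^0\ \mbox{ is constant on }(-\infty,0)\mbox{ for every mild }Q.
\end{align}

Fix a compact interval $I\subset(-\infty,0)$ and a centred return $Z$. Let $Q=\eps+Z$, and let $u(x)$ be optimal for $(U^0,Q)$. For small $\eps>0$, the return $Q$ is mild, and for $x\in I$ we have $u(x)>0$ while $x+u(x)Q$ stays below a negative constant. Then $u(x)$ is a local, and hence global, maximizer for $U^1$ too. Both problems have the same value $W(x)<0$ on $I$.

We now add a rare jump. For $z\in\R$, let $Q_\delta$ equal $z$ with probability $\delta$ and have the law of $Q$ otherwise. This return is mild for small $\delta$. By the envelope theorem, the right derivative of $\T_{Q_\delta}U^i(x)$ at $\delta=0$ is $U^i(x+u(x)z)-W(x)$. Differentiating (\ref{eq:ratio}) shows that, for every $z$,
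\begin{align}\label{eq:jump}
(\lambda-1)\,\frac{U^0\big((x+u(x)z)_+\big)}{W(x)}\quad\mbox{does not depend on }x\in I .
\end{align}
This expression vanishes exactly when $z\le|x|/u(x)$. Hence $u(x)=k|x|$ on $I$ for a constant $k>0$.

Put $\tau=kz-1$. Then (\ref{eq:jump}) says that $U^0(\tau|x|)/W(x)$ is constant on $I$ for each $\tau>0$. Taking $\tau=1$ shows that $W(x)$ is proportional to $U^0(|x|)$ on $I$. Consequently $U^0(\tau\xi)/U^0(\xi)$ does not depend on $\xi\in-I$. Since $I$ is arbitrary, $U^0(\tau\xi)U^0(1)=U^0(\tau)U^0(\xi)$ for all $\tau,\xi>0$. By continuity, $U^0(\xi)=-b\xi^p$ for $\xi>0$, and strict concavity gives $p>1$.

So $W(x)$ is proportional to $|x|^p$ on $I$. Letting $\eps\to0$ gives the same for $U^0$. Thus $U^0$ is a power loss. By (I), every $U_y$, $y\in C$, is a power loss with the same exponent.

\medskip
We have shown that on each $C$ either the $U_y'$ are positive multiples of one another, or the $U_y$ are power losses with one exponent. If the former holds for every $C$, then all $\nabla F(y)$, $y\in\Omega$, lie on one ray, because $\phi_1',\cdots,\phi_d'$ are linearly independent. Otherwise it fails for some $C$, and the latter holds on every larger compact convex set, and hence on $\Omega$. Lemma \ref{lem:types}(a) completes the proof of (a).

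\medskip
\textit{Proof of (b).} In type (E), ordinary dynamic programming gives $V_t(\mu)=H(\int\psi_t\,d\mu)$, where $\psi_t$ is the indirect utility of $U$.

Consider type (P). For a power loss $U$, the function $\u\mapsto\E U(x+\P_t\cdot\u)$ is strictly concave and coercive. By homogeneity, its maximum is a power loss in $x$ with the same centre and exponent, and it has $a=b$ if $U$ does. Let $\L$ be spanned by $1$, by $(\gamma-x)_+^p$ and $(x-\gamma)_+^p$ for $\gamma\in\Gamma$, and, if $p$ is an even integer, by $x,\cdots,x^p$. By Lemma \ref{lem:types}(c), the indirect utility of every $U_y$ at every date lies in $\L$.

Let $\mu_0$ and $\mu_1$ give the same integral to every element of $\L$. Put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ and $v(\theta)=V_t(\mu_\theta)$. We must show that $v$ is constant. By well-posedness and Lemma \ref{lem:span}(a), the optimal strategy from $\mu_\theta$ is the optimal feedback policy for some $U_y$, and its operator $K$ satisfies $y=\int K\phi\,d\mu_\theta$. Using this policy from $\mu_\sigma$, and recalling that $KU_y\in\L$, we obtain
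\begin{align}\label{eq:lower}
v(\sigma)\ge F\Big(y+(\sigma-\theta)\int K\phi\,d(\mu_1-\mu_0)\Big)=v(\theta)+o(|\sigma-\theta|).
\end{align}

For an upper bound, realize the laws $\mu_\sigma$ by uniformly bounded initial wealths $\xi_\sigma$ with a common information set and $\Pr(\xi_\sigma\ne\xi_\theta)\le|\sigma-\theta|$. Let $X_\sigma$ be the optimal terminal wealths. By optimality, $U_y'(X_\theta)$ is orthogonal to all gains from trade. Concavity then gives
\[
v(\sigma)-v(\theta)\le\E\big[U_y'(X_\theta)(X_\sigma-X_\theta)\big]=\E\big[U_y'(X_\theta)(\xi_\sigma-\xi_\theta)\big]=O(|\sigma-\theta|).
\]
So $v$ is continuous. By (\ref{eq:lower}), both $v(\theta)$ and $v(1-\theta)$ have nonnegative lower right Dini derivatives everywhere. Both are therefore nondecreasing, and $v$ is constant.
\endproof

Type (P) contains nonseparable objectives of two basic kinds.

Case 1: a moving centre. For an even integer $p$ and $\omega>0$, let
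\begin{align}\label{eq:Phip}
\Phi_p(X)=\max_{\gamma\in\R}\big\{\gamma-\omega\E(X-\gamma)^p\big\}.
\end{align}
The expression in braces is jointly concave in $(\gamma,X)$, and its maximizer in $\gamma$ is unique and nondegenerate. So Assumption \ref{ass} holds, and the local utilities are $-\omega(x-\gamma)^p$ up to constants. Let $\mathbf{k}_t$ minimize $\E(1-\P_t\cdot\mathbf{k})^p$, and put $\Delta_t=\prod_{j=t}^{T-1}\E(1-\P_j\cdot\mathbf{k}_j)^p$. Exchanging the two maximizations gives
\[
V_t(\mu)=\max_{\gamma\in\R}\Big\{\gamma-\omega\Delta_t\int(x-\gamma)^p\,d\mu\Big\},\qquad \u_t^*=(\gamma^*-x_t)\mathbf{k}_t .
\]
The maximizer $\gamma^*$ depends on the first $p$ moments of $x_t$. For a deterministic initial wealth, $\gamma^*=x_0+(p\omega\Delta_0)^{-1/(p-1)}$. Since $\Phi_2(X)=\E X-\omega\Var(X)+1/(4\omega)$, the choice $p=2$ gives the policy of \cite{LiNg} and \cite{CLL}.

Case 2: a fixed centre. For any $p>1$ and any benchmark $\gamma$, let
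\[
\Phi(X)=-H\big(\E(\gamma-X)_+^p,\ \E(X-\gamma)_+^p\big),
\]
where $H$ is convex and $C^1$ with positive partial derivatives. The two partial moments give a formulation of order two in every well-posed market. For $p=2$, indirect utilities of the form (\ref{eq:power}) also appear in the no-shorting model of Cui et al.\ \cite{CGLL}.

\section{Mean-Risk Models with Intertemporal Restrictions or Random Cash Flows}\label{sec:MV}

The formulation in \cite{CLL} does more than solve one problem. With $D=\Var$, it solves
\begin{align*}
(MR-IR)\quad\max~~\sum_{t=1}^T\big[\ell_t\E(x_t)-\rho_tD(x_t)\big],\qquad \rho_t\ge0,
\end{align*}
for arbitrary weights with $\rho_T>0$. We now identify the risk measures $D$ for which this is possible. For $(MR-IR)$, the function $V_t$ in (\ref{eq:def}) is the optimal value of the terms from date $t$ onwards.

\begin{proposition}\label{prop:risk}
\sl
Let $T\geq2$ and let $-D$ satisfy Assumption \ref{ass}. Suppose that, for three different values of $\omega>0$, the objective $\E X-\omega D(X)$ has a mean-field formulation of some fixed order in every market with one risky asset. Then either $D(X)=\E g(X)$ for some function $g$, or $D$ is a function of the mean and the variance. In the latter case $(MR-IR)$ has a formulation of order two for all weights and in all markets.
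\end{proposition}

\proof The objectives $\E X-\omega D(X)$ satisfy Assumption \ref{ass}, after we add $x$ to $\phi$ if necessary. Modulo constants, their local utilities are $x-\omega g_y(x)$, where $-g_y$ are the local utilities of $-D$. By Theorem \ref{thm:main}, two values $\omega_1\ne\omega_2$ give the same type.

Suppose that it is type (E), and fix $\bar y$. Modulo constants, $x-\omega_ig_y=c_i(x-\omega_ig_{\bar y})$ for $i=1,2$. The functions $1$, $x$ and $g_{\bar y}$ are linearly independent. Hence $c_1=c_2$ and $(1-c_1)/\omega_1=(1-c_1)/\omega_2$, so $c_1=1$. Thus $g_y$ does not depend on $y$, and $D$ is an expectation.

Suppose that it is type (P). Then $x/\omega_1-g_y$ and $x/\omega_2-g_y$ are power losses with different centres. Each is $C^\infty$ away from its centre, so both are $C^\infty$ and hence are even powers. They have the same second derivative. For an exponent $p\ge4$ this derivative would vanish only at the centre, so $p=2$. Thus every $g_y$ is quadratic. It follows that $D$ has zero derivative along the segment between any two laws with the same first two moments.

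For the last claim, write $D(X)=h(\E X,\Var X)$. For a symmetric random sign $\zeta$, the map $\sigma\mapsto D(m+\sigma\zeta)$ is convex and even. So $h$ is nondecreasing in the variance. The rest is the computation of \cite{CLL}. Let $\bar\u_t=\E\u_t$, $\mathbf{k}_t=[\E(\P_t\P_t^{\top})]^{-1}\E\P_t$ and $B_t=\mathbf{k}_t\cdot\E\P_t$. Then
\[
\E x_{t+1}=\E x_t+\E\P_t\cdot\bar\u_t,\qquad
\Var(x_{t+1})\ge(1-B_t)\Var(x_t)+\bar\u_t\cdot\Cov(\P_t)\bar\u_t ,
\]
with equality for $\u_t=\bar\u_t-(x_t-\E x_t)\mathbf{k}_t$. For a given sequence $(\bar\u_t)$, this policy minimizes all the variances at once. The optimal value therefore depends only on the current mean and variance.
\endproof

The exponent two is singled out in a second way. Suppose that the investor receives or pays random amounts, as happens when liabilities are present:
\begin{align}\label{eq:cash}
x_{t+1}=x_t+\P_t\cdot\u_t+c_t ,
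\end{align}
where the pairs $(\P_t,c_t)$ are bounded and independent over time.

\begin{proposition}\label{prop:cash}
\sl
Let Assumption \ref{ass} hold and let $T\ge3$. Suppose that $\Phi$ has a mean-field formulation of some fixed order in every market (\ref{eq:cash}) with one risky asset. Then $\Phi$ is of type (E) or is a function of the mean and the variance. Conversely, such objectives have a formulation of order at most two in every well-posed market (\ref{eq:cash}).
\end{proposition}

\proof Let the only cash flow be $c=c_{T-1}$, with a $C^\infty$ density. Let the last return $P$ be centred and independent of $c$. Trading in the last period is then useless, since with $X=x_{T-1}$ and $y=\E\phi(X+c)$,
\[
\Phi(X+c+uP)\le\Phi(X+c)+\E\big[U_y'(X+c)uP\big]=\Phi(X+c).
\]
So $\Phi^c(X)=\Phi(X+c)$ has a formulation of fixed order in every one-asset market (\ref{eq:wealth}) with horizon $T-1$. When $c$ is uniformly small, $\Phi^c$ satisfies Assumption \ref{ass} with $\phi^c(x)=\E\phi(x+c)$. Its local utilities $\E U_y(x+c)$ are $C^\infty$ with a strictly negative second derivative. By Theorem \ref{thm:main}, they are all proportional or all quadratic.

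Let $c$ tend uniformly to zero along a sequence for which the same alternative holds. Each $y\in\Omega$ eventually belongs to $\conv\phi^c(\R)$. So the $U_y$ are all proportional or all quadratic, which proves the first claim.

For the converse, type (E) is treated as before. If $\Phi$ is a function of the mean and the variance, its local utilities are quadratic, by Lemma \ref{lem:span}(b) at $t=T$ and continuity. Dynamic programming for (\ref{eq:cash}) preserves strictly concave quadratics. The proof of Theorem \ref{thm:main}(b) then applies with $\L=\spn(1,x,x^2)$.
\endproof

\section{Higher-Moment Objectives in a Single Market}\label{sec:generic}

Theorem \ref{thm:main} leaves two possibilities open. The number of expectations might be finite in each market without being bounded. Also, one might keep the current wealth as a separate state variable, as in (\ref{eq:CLL}), and ask only that
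\begin{align}\label{eq:J}
V_t(\mu)=\int J\Big(\int\psi\,d\mu,\ x\Big)\mu(dx)
\end{align}
for some real-valued benefit-to-go function $J$. This is weaker than (\ref{eq:def}). We now exclude both possibilities for analytic objectives built from moments.

Throughout this section $\phi=(x,x^2,\cdots,x^d)$, Assumption \ref{ass} holds, $F$ is real analytic on $\Omega$, and $\partial F/\partial y_d$ is not identically zero. There is one risky asset, with last return $P$ and moment vector $m=\E\phi(P)$.

If $m\in\Omega$, every nonzero nonnegative polynomial of degree at most $d$ has positive expectation at $P$. So $u\mapsto\E U_y(x+uP)$ is coercive, and its second derivative is negative unless $u=0=U_y''(x)$. Its maximizer $u_y(x)$ depends on $P$ only through $m$ and is continuous in $(y,x)$. It is analytic in $(x,m)$ wherever $U_y''(x)\ne0$ or $m_1U_y'(x)\ne0$. We write $K_y$ for the corresponding transition operator.

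\begin{lemma}\label{lem:indep}
\sl
Suppose that $\Phi$ is neither of type (E) nor of type (P). Then there is a countable dense set $Y\subset\Omega$ such that, for Lebesgue almost every $m\in\Omega$, the functions
\[
1,\qquad K_y\phi_l\quad(y\in Y,\ 1\le l\le d)
\]
are linearly independent.
\end{lemma}

\proof Some $U_y$ is a strictly concave polynomial of degree $d$, so $d$ is even. The case $d=2$ is of type (P). Hence $r=d-1\geq3$.

The polynomial $U_y'$ has the form $c(x-\gamma)^r$ exactly when $rU_y'U_y'''\equiv(r-1)(U_y'')^2$. This is an analytic condition on $y$. It does not hold on all of $\Omega$, since $\Phi$ is not of type (P). So it holds on a nowhere dense set. Likewise, $\partial F/\partial y_d$ vanishes on a nowhere dense set. Since $\Phi$ is not of type (E), $\nabla F$ is parallel to any given vector only on a nowhere dense set. We can therefore choose a countable dense set $Y$ on which the $U_y'$ have degree $r$, are not of the form $c(x-\gamma)^r$, and are pairwise nonproportional.

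For $y\in Y$, the ratio $\kappa^{(r)}$ of $U_y$ is a nonzero constant times $(U_y')^{r-1}/(U_y'')^r$. Its zeros in $\C$ are the roots of $U_y'$, and a root of multiplicity $k<r$ is a zero of order $r-k$. So this rational function is nonconstant and determines $U_y'$ up to a factor.

Fix distinct $y_1,\cdots,y_n\in Y$, and write $U_i$ and $\kappa_i$ for the corresponding functions. The $\kappa_i$ are distinct nonconstant rational functions. Choosing points one at a time, we obtain an infinite set $\mathcal{X}\subset\R$ on which no $U_i'$ or $U_i''$ vanishes and for which all the numbers $\kappa_i(x)$, $i\le n$, $x\in\mathcal{X}$, are distinct and nonzero.

Consider the matrix with columns indexed by $\mathcal{X}$ and with rows $1$ and $K_*^{U_i}\phi_l$. Suppose that its rows are linearly dependent over the field of Laurent series in $\eps$. The columns indexed by some finite set $\mathcal{X}_0$ span the column space. So there is a nontrivial relation with coefficients in the field $\mathbb{F}$ generated by $\C(\eps)$ and the $w_{\kappa_i(x)}$, $x\in\mathcal{X}_0$. We write it as
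\[
c+\sum_{i=1}^nK_*^{U_i}f_i(x)=0,\qquad x\in\mathcal{X},
\]
where the $f_i$ are polynomials over $\mathbb{F}$ of degree at most $d$ without constant term.

Let $x\notin\mathcal{X}_0$. By Lemma \ref{lem:alg}, $w_{\kappa_i(x)}$ has degree $r\ge3$ over the field generated by $\mathbb{F}$ and the $w_{\kappa_j(x)}$, $j\neq i$. So the coefficients of $w_\kappa$ and $w_\kappa^2$ in (\ref{eq:Kstar}) both vanish. This gives $2\alpha_1+\alpha_2=0$, that is,
\[
2U_i''(x)f_i'(x)=U_i'(x)f_i''(x).
\]
This holds at infinitely many points, so it is a polynomial identity. If $f_i'\ne0$, comparing leading coefficients gives $\deg f_i'=2r$, whereas $\deg f_i'\le r$. Hence all $f_i$ vanish, and so does $c$. This is a contradiction.

Some maximal minor of the matrix is therefore nonzero. By Lemma \ref{lem:formal}, the corresponding minor of $1$ and the $K_{y_i}\phi_l$ is nonzero for some return with infinite support. The moment vector of such a return lies in $\Omega$. The minor is analytic in $m$ on the connected set $\Omega$, so it vanishes only on a null set. Finally, $Y$ has countably many finite subsets.
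\endproof

\begin{theorem}\label{thm:generic}
\sl
Under the assumptions of this section, let $\Phi$ be neither of type (E) nor of type (P). Then there is a Lebesgue null set $\mathcal{N}\subset\R^d$ with the following property. Suppose that $m\notin\mathcal{N}$, and that $V_{T-1}(\mu)$ is attained when $\mu$ is uniform on $[0,1]$. Then there are no $N$, $\psi:\R\to\R^N$ and $J$ such that (\ref{eq:J}) holds at date $T-1$ for all finitely supported $\mu$.
\end{theorem}

\proof For even $e$ with $2\le e\le d$, let $k_e$ minimize $\E(1-kP)^e$. For $1\le l\le d$, the quantity $\E(1-k_eP)^l$ is analytic in $m\in\Omega$ and equals $1$ when $m_1=0$. So its zero set is null. Let $\mathcal{N}$ be the union of these zero sets, the hyperplane $m_1=0$, the boundary of $M$, and the exceptional set of Lemma \ref{lem:indep}. Fix $m\notin\mathcal{N}$.

We first find a reachable point. Let $X$ be optimal from the uniform law, and put $y=\E\phi(X)$. By Lemma \ref{lem:span}(a), $y=\int_0^1K_y\phi(x)\,dx$. Let $e$ be the degree of $U_y$. Rescaling the one-period problem shows that $u_y(x)/x\to-k_e$ as $|x|\to\infty$. Hence
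\[
K_y\phi_l(x)/x^l\to\E(1-k_eP)^l\ne0 .
\]
The functions $1,K_y\phi_1,\cdots,K_y\phi_d$ thus have different growth rates in both directions. They are analytic on each side of the zero of $U_y'$, so they are linearly independent on every open interval. No hyperplane through $y$ can then support $(K_y\phi)(\R)$, and so $y$ is reachable. By continuity, the reachable points form a nonempty open subset of $\Omega$.

Let $\mathcal{E}_y=\spn(K_y\phi_1,\cdots,K_y\phi_d)$. Lemma \ref{lem:indep} implies that
\begin{align}\label{eq:meet}
\mbox{a finite-dimensional space meets $\mathcal{E}_y$ nontrivially for only finitely many $y\in Y$.}
\end{align}
Suppose that (\ref{eq:J}) holds, and let $\L=\spn(1,\psi)$. By (\ref{eq:meet}), there is a reachable $\bar y\in Y$ with $\mathcal{E}_{\bar y}\cap\L=\{0\}$. Choose a finite set $S_0$ on which a basis of $\L$ and the components of $K_{\bar y}\phi$ are jointly linearly independent. Enlarge it so that it carries a law $\bar\mu$ that charges every point and satisfies $\int K_{\bar y}\phi\,d\bar\mu=\bar y$. Put $\bar J(x)=J(\int\psi\,d\bar\mu,x)$.

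For $y$ near $\bar y$, consider the linear system
\[
\int K_y\phi\,d\mu=y,\qquad\int g\,d\mu=\int g\,d\bar\mu\quad(g\in\L).
\]
It has full rank and a strictly positive solution on $S_0$. It therefore has a strictly positive solution $\mu$ on every finite set $S\supset S_0$. By Lemma \ref{lem:span}(a), $V_{T-1}(\mu)=F(y)$. If a signed measure $\eta$ on $S$ annihilates $\L$, then (\ref{eq:touch}) and (\ref{eq:J}) give
\[
F\Big(y+\theta\int K_y\phi\,d\eta\Big)\le F(y)+\theta\int\bar J\,d\eta
\]
for small $|\theta|$. So $\int(K_yU_y-\bar J)\,d\eta=0$. As in Lemma \ref{lem:span}, it follows that $K_yU_y-\bar J\in\L$. The finite-dimensional space $\L+\R\bar J$ then contains the nonzero element $K_yU_y$ of $\mathcal{E}_y$ for all $y$ near $\bar y$. This contradicts (\ref{eq:meet}).
\endproof

\begin{exn}\sl
Consider the mean-variance-skewness-kurtosis objective, written with central moments,
\[
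\Phi(X)=\E X+\E h(X-\E X),\qquad h(z)=-\omega_2z^2+\omega_3z^3-\omega_4z^4,
\]
where $\omega_4>0$ and $3\omega_3^2\le8\omega_2\omega_4$. Then $h$ is strictly concave, Assumption \ref{ass} holds, and
\[
U_y'(x)=h'(x-y_1)+1-\E h'(X-y_1),\qquad y=\E\phi(X).
\]
The zero of $U_y'''$ moves with the mean $y_1$, so $\Phi$ is not of type (E). In type (P), $U_y'$ would have to vanish at that zero for all $y$. But its value there changes with the third moment when the first two are held fixed. So $\Phi$ is not of type (P) either.

The last-period problem always has a solution. Indeed, $2\|X-\E X\|_4\ge\|u\|_4\|P-\E P\|_4$, so the objective is concave, continuous and coercive on strategies $u\in L^4$. The first-order condition shows that the maximizer is a continuous function of $x_{T-1}$, and hence bounded.

By Theorem \ref{thm:generic}, for almost every value of the first four moments of the return, this model has no benefit-to-go function of the current wealth and finitely many expectations. This includes the objective $\E X-\omega\E(X-\E X)^4$. In contrast, the objective $\Phi_4$ in (\ref{eq:Phip}) measures the fourth moment about an optimized centre, and four expectations suffice for it in every market.
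\end{exn}

\section{Conclusions}

For objectives satisfying Assumption \ref{ass}, a mean-field formulation whose order does not depend on the market is possible only for transformed expected utilities and for objectives whose local utilities are power losses with one exponent. Both families have such a formulation whenever optimal strategies exist. If the formulation must also accommodate all mean-risk trade-offs, or random cash flows, then functions of the mean and the variance are the only nonseparable objectives left. For analytic moment objectives outside the two families, the obstruction is already present in the last period of almost every well-posed one-asset market.

These results concern exact formulations that are valid for every initial law, with unconstrained trading and wealth on the whole real line. They do not rule out approximate closures or embedding schemes with auxiliary parameters. We have treated the weaker form (\ref{eq:J}) only for moment objectives. Whether it can hold for criteria such as the semivariance about the mean is not settled here.

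\end{document}
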